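# SWITCHING AND HOPF FORMULAS IN CONVEX HAMILTON-JACOBI THEORY WITH LINEAR-QUADRATIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremals and value functions are studied for autonomous Lagrangians on $\mathbb R^n\times\mathbb R^n$ that are values of convex quadratic programs. These include all polyhedral convex Lagrangians and those of linear-quadratic control with polyhedral constraints and possibly singular cost. The switching times of every bounded extremal in normal form are shown to make up a countable set whose $2n$-th derived set is empty. No genericity is assumed, and state constraints of any order are allowed. Moreover, every bounded admissible process can be replaced by one with $O(\log^{2n}(1/\varepsilon))$ exponential-polynomial pieces, with a cost increase and a mean-square constraint violation of at most $\varepsilon$.

Under the growth assumptions of Rockafellar and Wolenski, this yields formulas of Hopf type for the dualizing kernel and for value functions with convex Lipschitz initial data. They have $O(N)$ variables and error $O(\exp(-bN^{1/(2n)}))$, locally uniformly for positive times, with constants depending on the Lagrangian. The results come from a no-return principle: an extremal cannot switch on a short interval if finitely many fixed affine functions of state and costate have nearly equal values, in ratio, at its two ends.

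**Keywords.** Hamilton-Jacobi equations, dualizing kernels, Hopf-Lax formulas, linear-quadratic control, continuous linear programming, state constraints, Fuller phenomenon.

**AMS subject classification.** Primary: 49L25. Secondary: 49N10, 49N15, 49N60.

## 1. Introduction

Hopf's formula [3] solves a Hamilton-Jacobi equation by a maximization in finitely many variables. One would like to know how much of it survives when the Hamiltonian depends on the state. For a Lagrangian $L$ and an initial function $g$, the value function and the Hamiltonian are

$$V(\tau,\xi)=\inf\Big\{g(x(0))+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\},\qquad H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}.$$

For lsc proper convex $g$ and $L$, with growth conditions on $L$, Rockafellar and Wolenski [1], [2] proved that

$$V(\tau,\xi)=\sup_\eta\{K(\tau,\xi,\eta)-g^*(\eta)\},\tag{1.1}$$

where the *dualizing kernel* $K(\cdot,\cdot,\eta)$ is the value function for $g=\langle\cdot,\eta\rangle$. They computed $K$ for $H=\langle Ax,y\rangle+H_0(y)$. At the end of [2] they called for further cases in which $K$ is accessible to analysis and computation.

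The natural next case allows a quadratic or polyhedral state cost, and there an obstacle appears at once. The Hamiltonian

$$H(x,y)=x_2y_1+|y_2|-\tfrac12x_1^2\tag{1.2}$$

belongs to Fuller's problem [4], whose optimal arcs switch infinitely often in finite time. State constraints cause similar behavior [5], and with two controls the order of the switchings can be chaotic [6]. To our knowledge, two questions have been open for this class. Can the switching times be uncountable? Can accuracy $\varepsilon$ always be reached with fewer elementary arcs than any power of $1/\varepsilon$? The general theory gives analyticity on an open dense set of times [7], and countability for generic single-input time-optimal problems [8].

We answer both questions for Lagrangians given by convex quadratic programs. For extremals in normal form, nothing worse than a finitely iterated Fuller accumulation can occur (Theorem 3.1). Accuracy $\varepsilon$ needs only $O(\log^{2n}(1/\varepsilon))$ elementary arcs, with no constraint qualification (Theorem 4.1). In the setting of [2], formula (1.1) can therefore be replaced by a maximization in polylogarithmically many variables, with error $\varepsilon$ (Theorem 5.1).

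The mechanism is as follows. An exactly periodic extremal cannot switch, because convexity makes each of its time translates complementary to the original multipliers. We show that this survives a small *relative* failure of periodicity, at all scales of time and amplitude simultaneously. Phase space can then be cut into cells on a logarithmic grid, and an extremal cannot switch between two nearby times at which it visits the same cell.

The framework is laid out in §2. The no-return principle and the switching theorem are proved in §3, and the approximation theorem in §4. Hopf formulas and earlier work are taken up in §5.

## 2. Linear-Quadratic Data and Extremals

For $w=(x,v,u)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ let

$$q(w)=\tfrac12\langle w,Qw\rangle+\langle c,w\rangle,\qquad Q=R^*\Theta R,$$

and consider $m$ linear constraints $Cw\le d$. Here $R^*$ is the transpose of $R$, and $\Theta$ is a positive diagonal matrix. We display $\Theta$ because some estimates must be uniform in it.

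**Assumption (Q).** $L(x,v)=\inf_u\{q(w)\mid w=(x,v,u),\ Cw\le d\}$.

**Assumptions (A).** *The function $L$ is convex, proper and lsc. For some $\rho$, every $x$ admits a $v$ with $|v|\le\rho(1+|x|)$ and $L(x,v)<\infty$. For some $\alpha,\beta$ and some proper, nondecreasing, superlinear $\theta$ on $[0,\infty)$,*
$$L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|.$$

These are conditions (A1)–(A3) of [2]. They exclude state constraints, and we impose them only in statements about Hamiltonian trajectories, $K$ and $V$.

**Example 2.1** (control models). Every proper polyhedral convex $L$ satisfies (Q), with $u$ as an epigraph variable. Both (Q) and (A) hold for the Lagrangian of a system $\dot x=Ax+Bu$ with $u$ in a polytope, if the running cost is a convex quadratic plus a finite polyhedral convex function of $(x,u)$.

Under (A), put
$$\tilde L(y,y')=L^*(y',y)=\sup_x\{\langle x,y'\rangle+H(x,y)\}.$$
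Any two arcs satisfy Fenchel's inequality

$$L(x,\dot x)+\tilde L(y,\dot y)\ge\tfrac d{dt}\langle x,y\rangle.\tag{2.1}$$

Equality a.e. means $(\dot y,y)\in\partial L(x,\dot x)$. By [9; 37.5] this is the Hamiltonian inclusion of [2], and $(x,y)$ is then called a *Hamiltonian trajectory*.

**Proposition 2.2** [1], [2] (the dualizing kernel). *Assume (A).*

(a) *$H$ is finite, concave-convex and locally Lipschitz. The Lagrangian $\tilde L$ satisfies (A) and has Hamiltonian $(y,x)\mapsto-H(x,y)$.*

(b) *$K$ is finite and locally Lipschitz on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$, convex in $\xi$ and concave in $\eta$. Formula (1.1) holds for lsc proper convex $g$.*

(c) *A Hamiltonian trajectory runs from $(\xi',\eta)$ to $(\xi,\eta')$ in time $\tau$ if and only if $\eta'$ is a subgradient of $K(\tau,\cdot,\eta)$ at $\xi$ and $\xi'$ is a supergradient of $K(\tau,\xi,\cdot)$ at $\eta$.*

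**Proof.** See [1; Proposition 3.5] and [2; Proposition 2.2, Theorems 2.5, 3.5, 4.1]. □

A *process* on $[0,\tau]$ is a square integrable function $w=(x,\dot x,u)$ with $x$ absolutely continuous. Its *slack* is $a=d-Cw$. A *state row* of $C$ is a nonzero row that involves only $x$.

An *extremal* (in normal form) consists of a bounded process with $a\ge0$, a function $y$ of bounded variation, and finite nonnegative measures $\lambda_1,\dots,\lambda_m$ on $(0,\tau)$, such that

$$(Qw+c)\,dt+C^*d\lambda=(dy,\ y\,dt,\ 0),\qquad a_i\,d\lambda_i=0\quad(i=1,\dots,m).\tag{2.2}$$

We require $\lambda_i$ to have a bounded density unless $i$ is a state row. For $\Lambda\ge2$, the extremal is *$\Lambda$-bounded* if $\lambda$ has a density and the norms of $w,a,y,\lambda,c,d,\Theta,\Theta^{-1}$ are at most $\Lambda$ a.e.

**Example 2.3** (state constraints). Let $\dot x=Ax+Bu$, with $x$ and $u$ confined to polyhedra and with a convex quadratic running cost. Every bounded admissible process that satisfies Pontryagin's principle in normal form, with measures as multipliers for the state constraints, gives an extremal.

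**Detail.** Write the dynamics as two opposite inequalities, with the positive and negative parts of the costate $y$ as multipliers. Then (2.2) consists of the adjoint equation and the Kuhn-Tucker form of the maximum condition. Bounded measurable multipliers for the control constraints are selected as in the next proof. □

**Proposition 2.4** (trajectories as extremals). *Assume (Q) and (A).*

(a) *Every Hamiltonian trajectory $(x,y)$ extends to an extremal with $q(w)=L(x,\dot x)$ and with $w$ bounded in terms of $\sup(|x|+|y|)$.*

(b) *$\tilde L$ satisfies (Q) with other data.*

(c) *For each $(\tau,\xi,\eta)$ there is a Hamiltonian trajectory $(\bar x,\bar y)$ with $\bar y(0)=\eta$ and $\bar x(\tau)=\xi$, and*

$$K(\tau,\xi,\eta)=\langle\bar x(0),\eta\rangle+\int_0^\tau L(\bar x,\dot{\bar x})\,dt=\langle\xi,\bar y(\tau)\rangle-\int_0^\tau\tilde L(\bar y,\dot{\bar y})\,dt.\tag{2.3}$$

*Every optimal arc for $K(\tau,\xi,\eta)$ can serve as $\bar x$. These trajectories are uniformly bounded for bounded $(\tau,\xi,\eta)$.*

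**Proof.** (a) The derivatives $\dot x,\dot y$ are bounded because $H$ is locally Lipschitz. A convex quadratic program with finite value has a solution. So the inclusion $(\dot y,y)\in\partial L(x,\dot x)$ says that some $w=(x,\dot x,u)$ minimizes $q-\langle(\dot y,y,0),\cdot\rangle$ subject to $Cw\le d$. The Kuhn-Tucker conditions for this are (2.2).

Once the set of active indices is fixed, these conditions form a linear system of equations and inequalities in $(u,\lambda)$, with right side affine in $(x,\dot x,y,\dot y)$. At each time take the first index set for which the system is solvable, and its solution of least norm. This choice is measurable, and it is bounded by Hoffman's lemma [10].

(b) Quadratic programming duality gives
$$\tilde L(y,y')=\inf\{\tfrac12\langle w,Qw\rangle+\langle d,\lambda\rangle\mid Qw+c+C^*\lambda=(y',y,0),\ \lambda\ge0\}.$$

(c) Existence follows from Proposition 2.2(b),(c). Integrating (2.1) gives (2.3) and the claim about optimal arcs. Splitting the integral at time $t$ gives, for every $\eta''$,
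$$K(\tau,\xi,\eta)\ge K(t,\bar x(t),\eta)+K(\tau-t,\xi,\eta'')-\langle\bar x(t),\eta''\rangle.$$
By convexity and local Lipschitz continuity, $K(t,x,\eta)\ge-b(1+|x|)$ with a uniform $b$. Taking $\eta''$ of length $b+1$ and opposite to $\bar x(t)$ bounds $\bar x(t)$. Then $\bar y(t)$ is bounded, being a subgradient of $K(t,\cdot,\eta)$ at $\bar x(t)$. □

## 3. The No-Return Principle and Switching Times

Fix an extremal. For an interval $J\subset(0,\tau)$ write $a(J)=\int_Ja\,dt$. The equation

$$\langle a(J),\lambda(J)\rangle=0\tag{3.1}$$

says that a single regime prevails on $J$: for some index set $I$, the slacks $a_i$ with $i\in I$ and the multipliers $\lambda_i$ with $i\notin I$ vanish there. A point of $(0,\tau)$ is a *switching time* if (3.1) fails on all its neighborhoods. The switching times form a relatively closed set $T$. Let $T^{(0)}=T$, and let $T^{(j+1)}$ be the set of accumulation points of $T^{(j)}$ in $[0,\tau]$.

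An *exponential polynomial of order at most $j$* is a function annihilated by a nonzero real polynomial in $D=d/dt$ of degree at most $j$.

**Theorem 3.1** (countable switching). *For every extremal, $T^{(2n)}=\emptyset$. In particular $T$ is countable. On each component of $(0,\tau)\setminus T$, the function $Rw$ agrees a.e. with an exponential polynomial.*

The proof comes at the end of this section. It rests on the next theorem, for which we need some notation. Let $W(s)$ be the matrix of $(x,u)\mapsto(x,sx,u)$. Put $R(s)=RW(s)$ and $C(s)=CW(s)$, and stack these into a matrix $S(s)$. We say that $(R,C)$ has *full rank* if the columns of $S(s)$ are independent for some $s$.

Write $z=(x,y)$. For an interval $J$ with endpoints $t_1<t_2$, let $z_-$ be $z(t_1-)$ if $t_1\in J$, and $z(t_1+)$ otherwise. Let $z_+$ be $z(t_2+)$ if $t_2\in J$, and $z(t_2-)$ otherwise. For continuous $y$ these are just $z(t_1)$ and $z(t_2)$.

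**Theorem 3.2** (no-return principle). *Let $(R,C)$ have full rank. There exist $\delta\in(0,1)$ and an integer $k$, depending only on $(R,C)$, and for each $(\Theta,c,d)$ a family $\mathcal F$ of at most $k$ affine functions on $\mathbb R^{2n}$, such that the following hold for every extremal and every interval $J\subset(0,\tau)$ of length at most $\delta$.*

(a) *If $|f(z_+)-f(z_-)|\le\delta|f(z_-)|$ for all $f\in\mathcal F$, then $\langle a(J),\lambda(J)\rangle=0$.*

(b) *If the extremal is $\Lambda$-bounded, $0<\beta\le1$, and*
$$|f(z_+)-f(z_-)|\le\delta\big(|f(z_-)|+(\beta/\Lambda)^k\big)\quad\text{for all }f\in\mathcal F,$$
*then $\langle a(J),\lambda(J)\rangle\le\beta$.*

*The family contains the slacks of the state rows. In case (b), the coefficients of its members are at most $\Lambda^k$ in absolute value.*

Two preparations are needed. The first eliminates the process from (2.2), uniformly over all rescalings of the constraints. It uses the Cauchy-Binet formula as in the theory of weighted least squares [11]. The sign $\lesssim$ denotes inequality up to a constant factor, and $\mathbf e_t$ is the Dirac mass at $t$.

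**Proposition 3.3** (elimination). *Let $(R,C)$ have full rank. For each positive diagonal $m\times m$ matrix $\kappa$ there are a real polynomial $p$ and a real polynomial matrix $P$ with the following properties.*

(a) *For real $\omega$, $P(i\omega)=p(i\omega)\Pi(\omega)$ with $\Pi(\omega)$ Hermitian and $0\le\Pi(\omega)\le I$.*

(b) *For $0<h\le1$ there is a number $\pi>0$, nonincreasing in each $\kappa_i$, such that $p_h(s)=p(s/h)/\pi$ satisfies*

$$|p_h(i\omega)|\lesssim(1+|\omega|)^{2n+1}\ \text{ for all }\omega,\qquad |p_h(i\omega)|\gtrsim\min\{1,|\omega|\}^{2n+1}\ \text{ for }|\omega|\ge\omega_0h.\tag{3.2}$$

*The constants and $\omega_0$ depend only on $(R,C)$. The number $\pi$ is at least a product of $n+l$ diagonal entries of $\Theta$ and $\kappa^{-2}$.*

(c) *Let $a_J,\lambda_J$ be the restrictions of $a,\lambda$ to $J$, extended by zero, and let $Z_\pm=(z_\pm,1)$. As distributions on $\mathbb R$,*

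$$p(D)\kappa^{-1}a_J-P(D)(\kappa^{-1}a_J+\kappa\lambda_J)=\sum_{j,\alpha}\kappa^{-\alpha}F_{j\alpha}D^j\big(Z_-\mathbf e_{t_1}-Z_+\mathbf e_{t_2}\big).\tag{3.3}$$

*The sum is over a fixed finite set, and $\kappa^{-\alpha}$ is a monomial in the $\kappa_i^{-1}$. The entries of the matrices $F_{j\alpha}$ are polynomials in $(\Theta,c,d)$ determined by $(R,C)$.*

**Proof.** Write $M^\dagger(s)=M(-s)^*$ for a real polynomial matrix $M$. On the imaginary axis this is the Hermitian adjoint. With $R=R(s)$ and $C=C(s)$, define
$$M=R^\dagger\Theta R+C^\dagger\kappa^{-2}C,\qquad p=s\det M,\qquad P=s\,\kappa^{-1}C(\operatorname{adj}M)C^\dagger\kappa^{-1}.$$
Let $S_I$ run over the nonzero maximal minors of $S$. Their degrees $n_I$ are at most $n$, since only $n$ columns contain $s$. By Cauchy-Binet,
$$\det M(i\omega)=\sum_I\vartheta_I|S_I(i\omega)|^2,$$
where $\vartheta_I$ is the product of the weights, from $\Theta$ and $\kappa^{-2}$, of the rows in $I$. Each $|S_I(i\omega)|$ is $\lesssim(1+|\omega|)^{n_I}$, and is $\gtrsim|\omega|^{n_I}$ for $|\omega|\ge\omega_0$. This gives (b) with $\pi=\sum_I\vartheta_Ih^{-2n_I-1}$.

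On the imaginary axis $M\ge C^\dagger\kappa^{-2}C$. Where $M$ is invertible, (a) therefore holds with $\Pi=\kappa^{-1}CM^{-1}C^\dagger\kappa^{-1}$. At the finitely many other points $P=0$ by continuity.

For (c), let $\varphi_J$ be the restriction of $(x,u)$ to $J$. We have
$$D(1_Jz)=dz|_J+z_-\mathbf e_{t_1}-z_+\mathbf e_{t_2},\qquad D1_J=\mathbf e_{t_1}-\mathbf e_{t_2}.$$
Write $\equiv$ between two distributions if the derivative of their difference has the form of the right side of (3.3). Restrict the definition of $a$ and equation (2.2) to $J$, and apply $W^\dagger(D)$ to the latter. Since $W^\dagger(D)(f_1,f_2,f_3)=(f_1-Df_2,f_3)$, we get
$$a_J\equiv-C(D)\varphi_J,\qquad (R^\dagger\Theta R)(D)\varphi_J+C^\dagger(D)\lambda_J\equiv0.$$
Hence $M(D)\varphi_J\equiv-C^\dagger(D)\kappa^{-1}(\kappa^{-1}a_J+\kappa\lambda_J)$. Applying $-\kappa^{-1}(C\operatorname{adj}M)(D)$ and using the first relation once more gives (3.3). □

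The second preparation is a Liouville property. For real $\psi$, write $(\psi\star\psi)(s)=\int\psi(t)\psi(t-s)\,dt$.

**Proposition 3.4** (vanishing of a measure). *Let $\mu\ge0$ be a measure on $\mathbb R$ with $\mu((-\rho,\rho))\le\rho^{3/2}$ for all $\rho>0$. Let $p$ be a real polynomial with $p(i\omega)\ne0$ for real $\omega\ne0$. Suppose that $\int\psi\star\psi\,d\mu\ge0$ whenever $\psi=p(D)\zeta$ with $\zeta\in C_c^\infty$ real. Then $\mu=0$.*

**Proof.** By density the inequality holds for Schwartz functions $\zeta$. It therefore holds for every real Schwartz function $\psi$ whose Fourier transform vanishes near $0$.

Let $G_\rho$ be the centered Gaussian density of variance $\rho^2$, and fix $\rho<1$. Take a smooth, real, even $\chi$ that vanishes near $0$ and equals $1$ outside $[-1,1]$. For $b\ge1$ define $\psi$ by
$$\hat\psi(\omega)=\chi(b\omega)\big(e^{-\rho^2\omega^2/2}-e^{-\omega^2/2}\big)^{1/2}.$$
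The Fourier transform of $G_\rho-G_1-\psi\star\psi$ has the form $b^{-2}\phi_b(b\omega)$, where the functions $\phi_b$ are supported in $[-1,1]$ and have all derivatives bounded uniformly in $b$. Thus
$$|G_\rho-G_1-\psi\star\psi|(s)\lesssim b^{-3}(1+|s|/b)^{-2},$$
and the $\mu$-integral of the right side is $O(b^{-3/2})$. Letting $b\to\infty$ gives
$$\int G_1\,d\mu\le\int G_\rho\,d\mu\lesssim\rho^{1/2}.$$
Now let $\rho\to0$. □

**Proof of Theorem 3.2.** Let $\mathcal F$ consist of the components of the maps $z\mapsto F_{j\alpha}(z,1)$, together with the slacks of the state rows. Choose $k$ large enough for the assertions on the size of $\mathcal F$ and of its coefficients, and at least as large as the exponent $k_0$ in Step 3, which depends only on $(R,C)$.

Suppose no $\delta$ works. Then there is a sequence of counterexamples to (a) or (b) with $\delta\to0$, in which everything but $(R,C)$ may vary. We omit the sequence index, assume $\delta\le1/4$, and translate time so that $J$ has endpoints $0$ and $\ell\le\delta$. The argument is a blow-up at the worst scale, in the manner of [12].

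*Step 1: a correlation function.* Let $a^\sharp,\lambda^\sharp$ be the sums of the translates of $a_J,\lambda_J$ by all multiples of $\ell$. Define
$$\Gamma(s)=\int_J\big\langle a^\sharp(t+s)+a^\sharp(t-s),\,d\lambda(t)\big\rangle.$$
This function is bounded, nonnegative, even and $\ell$-periodic, with
$$\int_0^\ell\Gamma=2\langle a(J),\lambda(J)\rangle>0.$$
We claim that $\Gamma(s)=O(|s|)$ for a.e. $s$ near $0$, and that $\Gamma(s)\le6\Lambda^2|s|$ a.e. in case (b).

For $0<s<\ell$, let $\Delta$ denote the difference between the values at $t+s$ and at $t$. By (2.2),

$$d\langle\Delta x,\Delta y\rangle=\langle\Delta w,Q\Delta w\rangle\,dt+\langle a(t+s),d\lambda(t)\rangle+\langle a(t),d\lambda(t+s)\rangle.\tag{3.4}$$

All terms on the right are nonnegative. Integrate over the whole domain of (3.4). The part of $\Gamma(s)$ in which $t\pm s$ stays in $J$ is seen to be at most $4s\,\|\dot x\|_\infty\|y\|_\infty$.

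In the remaining part, $t$ is within $s$ of an endpoint of $J$. Rows with bounded density contribute $O(s)$, and in case (b) their total is at most $2\Lambda^2s$. For a state row in case (a), the hypothesis makes $a_i$ either positive at both endpoints or zero at both. In the first event $\lambda_i$ vanishes near the endpoints. In the second, $a_i^\sharp(t\pm s)=O(s)$ by Lipschitz continuity. The claim follows.

*Step 2: the scale.* The function $h\mapsto h^{-3/2}\int_{-h}^h\Gamma$ is continuous and tends to $0$ at $0$ and at $\infty$. Let $h$ maximize it, and put $\gamma=\int_{-h}^h\Gamma>0$. If $h\ge\ell$, periodicity gives $\gamma\le2(h/\ell)\int_{-\ell}^\ell\Gamma$. Hence always $h\le4\ell\le4\delta$.

The measure $d\mu(s)=\gamma^{-1}h\,\Gamma(hs)\,ds$ satisfies

$$\mu([-1,1])=1,\qquad\mu([-\rho,\rho])\le\rho^{3/2}\quad(\rho>0).\tag{3.5}$$

In case (b), comparison with the scale $\ell$ and Step 1 give

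$$4\beta\le\gamma h^{-3/2}\le6\Lambda^2h^{1/2}.\tag{3.6}$$

*Step 3: the weights.* Fix $r\ge1$. From now on implicit constants may depend on $r$. Let $A_i$ and $B_i$ be the masses of $a_i^\sharp dt$ and $\lambda_i^\sharp$ on $[-2rh,2rh]$. That interval meets at most $16r+2$ translates of $J$, so
$$\sum_iA_iB_i\lesssim\int_{-4rh}^{4rh}\Gamma\lesssim\gamma.$$
Set $\kappa_i=A_i/\sqrt\gamma+\sqrt\gamma/(1+B_i)$. Then

$$A_i/\kappa_i+\kappa_iB_i\lesssim\sqrt\gamma.\tag{3.7}$$

Apply Proposition 3.3 with this $\kappa$ and $h$. By its parts (a) and (b), $p$ and $P$ have degree at most $2n+1$, and their coefficients of $s^j$ are $\lesssim\pi h^j$.

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and test (3.3) against $t^j\chi(4t/h)$. This function vanishes near $\ell$, so (3.7) yields
$$h^{-j}\Big|\sum_\alpha\kappa^{-\alpha}F_{j\alpha}Z_-\Big|\lesssim\pi\sqrt\gamma.$$
The same bound holds with $\kappa$ on the left replaced by any $\kappa'$ with $\kappa_i\le\kappa_i'\le2\kappa_i$, because (3.7) persists and $\pi$ does not increase. The sum is then a polynomial of bounded degree in the variables $\kappa_i/\kappa_i'\in[\frac12,1]$. Its coefficients are controlled by its supremum, and so each term obeys the bound separately:
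$$h^{-j}\kappa^{-\alpha}|F_{j\alpha}Z_-|\lesssim\pi\sqrt\gamma.$$

In case (b), we have $A_i,B_i\lesssim\Lambda$. Together with (3.6), this bounds $h^{-1}$, $\gamma^{\pm1}$, $\kappa_i^{\pm1}$ and $\pi^{-1}$ by constant multiples of fixed powers of $\Lambda/\beta$. Thus $h^{-j}\kappa^{-\alpha}\lesssim(\Lambda/\beta)^{k_0}\pi\sqrt\gamma$, with $k_0$ depending only on $(R,C)$.

In either case, the hypothesis on $\mathcal F$ now gives

$$h^{-j}\kappa^{-\alpha}|F_{j\alpha}(Z_--Z_+)|\lesssim\delta\pi\sqrt\gamma.\tag{3.8}$$

*Step 4: approximate positivity.* Fix a real $\zeta\in C_c^\infty(-r,r)$, on which constants may also depend, and let $\psi=p_h(D)\zeta$. Define the smooth periodic functions
$$X=\psi(\cdot/h)*\kappa^{-1}a^\sharp,\qquad Y=\psi(\cdot/h)*\kappa\lambda^\sharp,\qquad\sigma=\pi^{-1}\zeta(\cdot/h)*(\kappa^{-1}a^\sharp+\kappa\lambda^\sharp).$$
Sum (3.3) over all translates by multiples of $\ell$, convolve with $\zeta(\cdot/h)$, and divide by $\pi$. Since $X+Y=p(D)\sigma$, the result is
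$$X-E=P(D)\sigma,\qquad Y+E=(p(D)-P(D))\sigma,$$
where $E$ is the sum of the translates of
$$E_0(t)=\pi^{-1}\sum_{j,\alpha}h^{-j}\zeta^{(j)}(t/h)\,\kappa^{-\alpha}F_{j\alpha}(Z_--Z_+).$$
Because $\Pi(I-\Pi)\ge0$, Parseval's identity gives $\int_0^\ell\langle X-E,Y+E\rangle\,dt\ge0$. Expanding this and using periodicity, we obtain
$$\int_0^\ell\langle X,Y\rangle\,dt\ge-\int_{-rh}^{rh}|E_0|\,(|X|+|Y|)\,dt.$$
On $[-rh,rh]$ we have $|X|+|Y|\lesssim\sqrt\gamma$ by (3.7), and $|E_0|\lesssim\delta\sqrt\gamma$ by (3.8). So the right side is $-O(\delta h\gamma)$. On the left the weights cancel, and Fubini's theorem gives
$$2\int_0^\ell\langle X,Y\rangle\,dt=h\int\Gamma(s)\,(\psi\star\psi)(s/h)\,ds=h\gamma\int\psi\star\psi\,d\mu.$$
Consequently

$$\int\psi\star\psi\,d\mu\ge-O(\delta).\tag{3.9}$$

*Step 5: the limit.* By (3.5), a subsequence of the measures $\mu$ converges vaguely to a measure $\mu_\infty$ with $\mu_\infty([-1,1])\ge1$ and $\mu_\infty((-\rho,\rho))\le\rho^{3/2}$. For each $r$, a further subsequence of the polynomials $p_h$ converges to some $p^{(r)}$. Since $h\to0$, this limit obeys both bounds in (3.2) for all $\omega$, with constants independent of $r$. By (3.9), $\int\psi\star\psi\,d\mu_\infty\ge0$ whenever $\psi=p^{(r)}(D)\zeta$ and $\zeta\in C_c^\infty(-r,r)$.

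Take a limit point of the $p^{(r)}$ as $r\to\infty$. It satisfies the hypotheses of Proposition 3.4 with $\mu_\infty$. Thus $\mu_\infty=0$, a contradiction. □

**Proof of Theorem 3.1.** Add upper bounds on the components of $(x,u)$ that are never attained, with zero multipliers. This gives full rank without changing $T$. Let $\mathcal F$ be the family of Theorem 3.2.

For $z\in\mathbb R^{2n}$, let $\Phi(z)$ be the affine subspace on which all those $f\in\mathcal F$ vanish that vanish at $z$. For $z'$ near $z$ we have $\Phi(z')\supset\Phi(z)$. If the dimensions are equal, the same functions vanish at $z$ and at $z'$. For $z'$ close enough to $z$, the two points then satisfy the hypothesis of Theorem 3.2(a), in either order.

For $t\in[0,\tau]$, let $\dim(t)$ be the least dimension of $\Phi$ at a one-sided limit of $z$ at $t$. We claim that each $t_0$ has a punctured neighborhood in which

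$$\dim(t)>\dim(t_0)\quad\text{for all }t\in T.\tag{3.10}$$

Otherwise there are $t^\nu\in T$ with $\dim(t^\nu)\le\dim(t_0)$ that converge to $t_0$ from one side, say the right. Both one-sided limits at $t^\nu$ tend to $z(t_0+)$, and for large $\nu$ one of them has the same subspace $\Phi$ as $z(t_0+)$. Theorem 3.2(a) then gives (3.1) on $(t_0,t^\nu)$ or on $(t_0,t^\nu]$. But later terms of the sequence are switching times in the interior of that interval. This proves (3.10).

If $t\in(0,\tau)$ and $\dim(t)=2n$, all state rows have positive slack at $t$. Then $z$ is continuous at $t$, and Theorem 3.2(a) applies to a neighborhood of $t$. Hence $\dim\le2n-1$ on $T$. By (3.10) and induction, $\dim\le2n-1-j$ on $T^{(j)}$, so $T^{(2n)}=\emptyset$. Each set $T^{(j)}\setminus T^{(j+1)}$ is discrete, so $T$ is countable.

Finally, consider an open interval on which the regime $I$ prevails. With $\varphi=(x,u)$, the distribution $\mathbf M(D)(\varphi,\lambda_I)$ is constant there, where
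$$\mathbf M(s)=\begin{pmatrix}(R^\dagger\Theta R)(s)&C_I^\dagger(s)\\ C_I(s)&0\end{pmatrix}.$$
For imaginary $s$, each null vector $(\varphi_0,\lambda_0)$ of $\mathbf M(s)$ has $R(s)\varphi_0=0$, as one sees by pairing the first equation with $\varphi_0$. The rows of $(R(s),0)$ thus lie in the row space of $\mathbf M(s)$ for infinitely many $s$, and hence over the field of rational functions. Clearing denominators shows that $Rw=R(D)\varphi$ is an exponential polynomial on the interval. Analytic continuation extends this to each component of $(0,\tau)\setminus T$. □

**Corollary 3.5** (regularity of optimal arcs).

(a) *Under (Q) and (A), Theorem 3.1 applies to every Hamiltonian trajectory, and so to every optimal arc for $K$.*

(b) *In Example 2.3, let the quadratic part of the cost be $\langle x,Q_0x\rangle+\langle u,Q_1u\rangle$, with $Q_0,Q_1$ positive semidefinite and at least one of them definite. Then the state arc of every extremal is real analytic outside a closed countable set whose $2n$-th derived set is empty.*

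**Proof.** Part (a) follows from Proposition 2.4. In (b), either $x$ or $u$ is a linear function of $Rw$. In the second case $x$ inherits analyticity from the dynamics. □

## 4. Approximation by Few Elementary Arcs

Theorem 3.1 does not say how many switchings matter at a given accuracy. It also gives no information when multipliers are zero or do not exist. The next result covers these cases as well.

Call a function on $[0,\tau]$ *$N$-elementary* if the interval can be divided into at most $N$ subintervals, on each of which the function is an exponential polynomial of order at most $2n+1$.

**Theorem 4.1** (polylogarithmic approximation). *Fix $q,C,d$ and $\rho\ge1$, and let*
$$\mathcal W=\{w\mid Cw\le d,\ |w|_\infty\le\rho\}.$$
*There is a constant $b$ with the following property. Let $\tau\in[1/\rho,\rho]$ and $0<\varepsilon\le\frac12$, and let $\bar w$ be a process on $[0,\tau]$ with values in $\mathcal W$. Then there is an $N$-elementary process $w$ with the same initial and final states as $\bar w$, such that*

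$$N\le b\log^{2n}(1/\varepsilon),\qquad\|\operatorname{dist}(w,\mathcal W)\|_{L^2}\le\varepsilon,\qquad\int_0^\tau q(w)\,dt\le\int_0^\tau q(\bar w)\,dt+\varepsilon.$$

Arbitrary state, control and mixed linear constraints are allowed here. We first turn the no-return principle into a count.

**Proposition 4.2** (counting regimes). *Let $(R,C)$ have full rank. For a $\Lambda$-bounded extremal and $0<\beta\le1$, the interval $[0,\tau]$ can be divided into $\lesssim(1+\tau)\log^{2n}(\Lambda/\beta)$ intervals $J$ with $\langle a(J),\lambda(J)\rangle\le\beta$. The constant depends only on $(R,C)$.*

**Proof.** Put $\varepsilon_0=(\beta/\Lambda)^k$. On the ball $|z|\le2\Lambda$, the values of the functions in $\mathcal F$ are $\lesssim\Lambda^{k+1}$ in size. Cover this range by $\lesssim\log(\Lambda/\beta)$ closed intervals, in each of which any two numbers satisfy
$$|s'-s|\le\frac{\delta}{2n}(|s|+\varepsilon_0).$$

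For each $z$, consider the vectors $\nabla f/(|f(z)|+\varepsilon_0)$ with $f\in\mathcal F$. Choose a subfamily $\mathcal B$ whose vectors form a basis of maximal volume for their span. It has at most $2n$ members. By Cramer's rule, each of the other vectors is a combination of these with coefficients in $[-1,1]$.

Define a *cell* by prescribing a subfamily $\mathcal B$ that is to be maximal at $z$ and, for each $f\in\mathcal B$, an interval of the cover that is to contain $f(z)$. The cells are closed, they cover the ball, and their number is $\lesssim\log^{2n}(\Lambda/\beta)$. For $z,z'$ in one cell and any $f\in\mathcal F$,
$$\frac{|f(z')-f(z)|}{|f(z)|+\varepsilon_0}\le\sum_{f_1\in\mathcal B}\frac{|f_1(z')-f_1(z)|}{|f_1(z)|+\varepsilon_0}\le\delta.$$

Divide $[0,\tau]$ into closed blocks of length at most $\delta$. In each block, and for each cell, take the interval from the first to the last visit of the continuous curve $z(t)$ to that cell. These intervals cover the block, and Theorem 3.2(b) gives the desired inequality on each. The inequality passes to subintervals, so their endpoints furnish the partition. □

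**Proof of Theorem 4.1.** Include the bounds $|w|_\infty\le\rho$ among the constraints. It is enough to obtain errors $\lesssim\varepsilon$, with constants depending on $q,C,d,\rho$. Let $w$ minimize the strongly convex functional
$$\int_0^\tau\Big[q(w)+\frac\varepsilon2|w|^2+\frac1{2\varepsilon^2}|(Cw-d)_+|^2\Big]dt$$
over processes with the same initial and final states as $\bar w$. Hoffman's lemma gives $\operatorname{dist}(w,\mathcal W)\lesssim|(Cw-d)_+|$, and therefore $-q(w)\lesssim1+|(Cw-d)_+|$. Comparison with $\bar w$ yields

$$\|(Cw-d)_+\|_{L^2}\lesssim\varepsilon,\qquad\|w\|_{L^2}\lesssim1,\qquad\int q(w)\le\int q(\bar w)+O(\varepsilon).\tag{4.1}$$

The Euler-Lagrange equation provides $y\in W^{1,2}$ with

$$(Q+\varepsilon I)w+c+C^*\lambda=(\dot y,y,0),\qquad\lambda=\varepsilon^{-2}(Cw-d)_+.\tag{4.2}$$

This is an extremal for enlarged data. Introduce an additional variable $u'\in\mathbb R^m$, the constraints $Cw-u'\le d$, and the cost
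$$q(w)+\frac\varepsilon2|w|^2+\frac1{2\varepsilon^2}|u'|^2.$$
Then (2.2) holds with $u'=(Cw-d)_+$ and slack $a=(d-Cw)_+$. The enlarged pair $(R,C)$ has full rank and is independent of $\varepsilon$, which enters only through $\Theta$.

By (4.1) and (4.2), $\|x\|_\infty\lesssim1$ and $\|y\|_\infty\lesssim\varepsilon^{-1}$. The integrand is $\varepsilon$-strongly convex in $(v,u)$. Its gradient in these variables equals $(y,0)$ at $w$, and is $O(\varepsilon^{-2})$ at $(x,0,0)$. Hence $\|w\|_\infty\lesssim\varepsilon^{-3}$, and the extremal is $\Lambda$-bounded with $\Lambda\lesssim\varepsilon^{-5}$.

Apply Proposition 4.2 with $\beta=\varepsilon^{28}$ to get $N\lesssim\log^{2n}(1/\varepsilon)$ intervals. On one of them, $J$, let $I=\{i\mid a_i(J)\le\varepsilon^{14}\}$. Then $\lambda_i(J)\le\varepsilon^{14}$ for $i\notin I$. Put $e_i=\varepsilon^{-2}a_i$ for $i\in I$, and $e_i=\lambda_i$ otherwise. We have

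$$C^*\lambda=\varepsilon^{-2}C_I^*(C_Iw-d_I)+C^*e,\qquad\|e\|_{L^2(J)}^2\le\|e\|_{L^1(J)}\|e\|_\infty\lesssim\varepsilon^{12}\varepsilon^{-7}=\varepsilon^5.\tag{4.3}$$

Let $\tilde w$ minimize the quadratic functional
$$\int_J\Big[q(\tilde w)+\frac\varepsilon2|\tilde w|^2+\frac1{2\varepsilon^2}|C_I\tilde w-d_I|^2\Big]dt$$
among processes whose state agrees with $x$ at both ends of $J$. Subtract its Euler-Lagrange equation from (4.2), and test with $w-\tilde w$. By (4.3),
$$\varepsilon\|w-\tilde w\|_{L^2(J)}\lesssim\|e\|_{L^2(J)},$$
so $\|w-\tilde w\|^2_{L^2(J)}\lesssim\varepsilon^3$.

The equation for $\tilde w$ has the form $M(D)(\tilde x,\tilde u)=\text{constant}$. As in Proposition 3.3, $\det M$ is a nonzero polynomial of degree at most $2n$. Thus $D\det M(D)$ annihilates $\tilde w$ on $J$.

The pieces $\tilde w$ join into an $N$-elementary process with the required end states, and $\|w-\tilde w\|_{L^2}^2\lesssim N\varepsilon^3\lesssim\varepsilon^2$. It therefore satisfies (4.1) as well, and is the process sought. □

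## 5. Application to Formulas of Hopf Type

Let $\mathcal A_N$ be the set of $N$-elementary arcs in $\mathbb R^n$ on $[0,\tau]$. Such an arc is specified by $O(n^2N)$ real numbers: the knots, and the coefficients and initial data of a differential equation on each piece. For $r>0$ define the finite Lagrangians
$$L_r(x,v)=\max_{|y|\le r}\{\langle v,y\rangle-H(x,y)\},\qquad\tilde L_r(y,y')=\max_{|x|\le r}\{\langle x,y'\rangle+H(x,y)\},$$
and the approximate kernels
$$K^N(\tau,\xi,\eta)=\inf\Big\{\langle x(0),\eta\rangle+\int_0^\tau L_r(x,\dot x)\,dt\ \Big|\ x\in\mathcal A_N,\ x(\tau)=\xi\Big\},$$
$$K_N(\tau,\xi,\eta)=\sup\Big\{\langle\xi,y(\tau)\rangle-\int_0^\tau\tilde L_r(y,\dot y)\,dt\ \Big|\ y\in\mathcal A_N,\ y(0)=\eta\Big\}.$$

**Theorem 5.1** (Hopf formulas of polylogarithmic size). *Assume (Q) and (A), and let $\rho\ge1$. For every sufficiently large $r$ there are $b_0,b>0$ such that, with $\varepsilon_N=b_0\exp(-bN^{1/(2n)})$,*

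$$K-\varepsilon_N\le K_N\le K\le K^N\le K+\varepsilon_N\tag{5.1}$$

*for all $N\ge1$, $\tau\in[1/\rho,\rho]$ and $|\xi|,|\eta|\le\rho$. For the same $N,\tau,\xi$ and every convex $g$ with Lipschitz constant at most $\rho$,*

$$0\le V(\tau,\xi)-\sup_{y\in\mathcal A_N}\Big\{\langle\xi,y(\tau)\rangle-g^*(y(0))-\int_0^\tau\tilde L_r(y,\dot y)\,dt\Big\}\le\varepsilon_N.\tag{5.2}$$

**Proof.** Take $(\bar x,\bar y)$ from Proposition 2.4(c), and let $r$ bound these trajectories over the stated range. Any arc $x$ satisfies
$$L_r(x,\dot x)\ge\langle\dot x,\bar y\rangle-H(x,\bar y)\ge\tfrac d{dt}\langle x,\bar y\rangle-\tilde L(\bar y,\dot{\bar y}).$$
Integration and (2.3) give $K^N\ge K$.

By Proposition 2.4(a), $\bar x$ extends to a uniformly bounded process $\bar w$ with $C\bar w\le d$ and $q(\bar w)=L(\bar x,\dot{\bar x})$. Apply Theorem 4.1, with a larger $\rho$ if necessary, to obtain a process $w=(x,\dot x,u)$. Let $w'(t)=(x'(t),v'(t),u'(t))$ be the point of $\mathcal W$ nearest to $w(t)$.

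Since $w$ is bounded in $L^2$, both $x$ and $x'$ are uniformly bounded. The function $L_r$ is Lipschitz in $v$, and locally Lipschitz in $x$ uniformly in $v$. Also $L_r(x',v')\le L(x',v')\le q(w')$. It follows that
$$\int L_r(x,\dot x)\le\int q(w')+O(\varepsilon)\le\int q(w)+O(\varepsilon)\le\int L(\bar x,\dot{\bar x})+O(\varepsilon).$$
The arcs $x$ and $\bar x$ have the same endpoints. Hence $K^N\le K+O(\varepsilon)$ once $N$ exceeds a constant multiple of $\log^{2n}(1/\varepsilon)$. This is the last inequality in (5.1) for large $N$. For the remaining $N$, use the constant arc and enlarge $b_0$.

By Propositions 2.2(a) and 2.4(b), the same reasoning applies to $\tilde L$ and its Hamiltonian trajectory $(\bar y,\bar x)$. With the second expression in (2.3), it gives the two inequalities for $K_N$. Finally, $g^*$ is infinite outside the ball of radius $\rho$, so (5.2) follows from (1.1) and (5.1). □

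For $H=\langle Ax,y\rangle+H_0(y)$, the arc $y(t)=e^{-tA^*}\eta$ gives $K_1=K$. Formula (5.2) is then exact with $N=1$ and recovers the formula of [2; Example 5.2], which is Hopf's when $A=0$. In general, (5.2) is a concave maximization once the knots and the differential equations of the pieces are fixed. Other extensions of Hopf's formula to state-dependent Hamiltonians [13], [14] optimize over characteristics that are integrated numerically. Theorem 5.1 instead bounds the amount of information needed to describe nearly optimal primal and dual arcs, including in singular and chattering cases.

Finiteness of the number of switchings is known when the structure excludes Fuller's phenomenon. This is so for regular linear-quadratic problems with control constraints [15], for strongly regular linear complementarity systems [16], and for suitable solutions of separated continuous linear programs and their relatives [17], [18]. The finiteness proof in [18] uses a monotonicity property in time, together with the finite number of bases. Theorem 3.2 can be viewed as a substitute for that argument when the dynamics have higher order and no finite count is possible. Identity (3.4) is the monotonicity of concave-convex Hamiltonian dynamics used in [1], applied to a trajectory and its time translate.

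For nonlinear systems, Sussmann [7] obtained optimal controls that are analytic on an open dense set, and Agrachev [19] raised the question of how large the set of switching times can be. The closest result to Theorem 3.1 that we know is that of Boarotto and Sigalotti [8], who proved that Fuller accumulation has finite order for generic single-input time-optimal problems. Theorem 3.1 is confined to convex linear-quadratic data, but it holds for all such data, with any number of controls and with state constraints. Exponential decay of the loss in the number of switchings was found for problems of Fuller type by Zelikin and Zelikina [20]. Algebraic rates under controllability assumptions are given in [21].

Some limits of the results should be stated. Countability in Theorem 3.1 cannot be improved to finiteness, by (1.2). Full convexity alone would not give the regularity in Corollary 3.5: for $n=1$ and $H=H_0(y)-x$, the velocity $\dot x(t)=H_0'(\eta+t)$ can be any bounded nondecreasing function. Theorem 3.1 does not cover optimal arcs that lack multipliers in normal form. The constants come from a compactness argument and are not explicit, and we do not know the best replacement for $2n$ in either theorem.

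Finally, Theorem 5.1 shows that short formulas exist but does not provide a method for locating their knots. It remains open here whether, for a fixed rational Lagrangian satisfying (Q) and (A), the dualizing kernel can be evaluated in time polynomial in $\log(1/\varepsilon)$.
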